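# A necessary and sufficient condition for strong convergence of regularized forward-backward dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the Tikhonov regularized forward-backward dynamical system for a solvable inclusion $0\in(A+B)u$ in a real Hilbert space, where $A$ and $A+B$ are maximally monotone and $B$ is Lipschitz continuous. For bounded step sizes $\lambda$ and nonincreasing regularization parameters $\alpha$, we determine exactly when the trajectories converge strongly to the selected solution for all such operators and all strongly monotone Lipschitz regularizers. The condition is that $\alpha(t)\to0$ and
$$\int_{(0,t]}\exp\Big(\int_s^t(c\lambda^2-\kappa\alpha\lambda)\Big)\,|d\alpha|(s)\to0\quad\text{for all }c,\kappa>0 .$$
Whenever it fails, there is a counterexample in $\mathbb R^3$. We prove the analogous characterization for the relaxed discrete method, assuming also that the step sizes tend to zero and the relaxation parameters stay below a constant smaller than $2$.

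**Keywords** Monotone inclusion · Dynamical system · Forward-backward method · Iterative regularization

## 1 Introduction

This paper concerns the structured monotone inclusion
$$\text{Find }u^*\in H\text{ such that }0\in(A+B)u^*\tag{SMI}$$
in a real Hilbert space $H$, regularized by an operator $F$. We call the triple $(A,B,F)$ *admissible* if:

- $A:H\to2^H$ is maximally monotone and $B:H\to H$ is $L$-Lipschitz continuous, $L>0$;
- $S:=A+B$ is maximally monotone and $\Omega:=\operatorname{Zer}S\ne\emptyset$;
- $F:H\to H$ is $\gamma$-strongly monotone and $K$-Lipschitz continuous.

The operator $B$ need not be monotone. The regularizer selects the unique $u^\dagger\in\Omega$ with
$$\langle Fu^\dagger,u^*-u^\dagger\rangle\ge0\quad\forall u^*\in\Omega.\tag{1}$$
We ask for which parameters this point is the strong limit of the trajectories of
$$\dot u(t)=J_{\lambda(t)A}\big(u(t)-\lambda(t)(Bu(t)+\alpha(t)Fu(t))\big)-u(t),\qquad u(0)=u_0,\tag{2}$$
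where $J_{\lambda A}:=(I+\lambda A)^{-1}$.

Boţ, Grad, Meier and Staudigl [2] studied (2) for co-coercive $B$ and $F=I$. The closest earlier result is that of Anh and Hai [1, Theorem 3.2]. They obtained strong convergence for every admissible triple when $\lambda$ is continuous, $\alpha$ is strictly decreasing and continuously differentiable, and
$$\alpha\to0,\qquad\frac\lambda\alpha\to0,\qquad\int_0^\infty\alpha\lambda=\infty,\qquad\frac{\dot\alpha}{\alpha^2\lambda}\to0.\tag{3}$$

For the unsplit flow $-\dot y\in Sy+\alpha y$, Cominetti, Peypouquet and Sorin [8] showed that a vanishing, nonintegrable $\alpha$ of bounded variation suffices. Boţ and Nguyen [3] gave further conditions and rates for continuous $S$. These results do not involve a forward step, which can destabilize (2).

In discrete time, iterative regularization goes back at least to Bruck [5]; see [10, 13] for Lipschitz operators. More recently, residual rates $O(k^{-1/2})$ were proved for monotone $B$ and particular schedules with $\lambda_k$ proportional to $\alpha_k$, in [7, 12] for $A=0$ and in [6] for general $A$ in $\mathbb R^d$.

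These works give sufficient conditions. Our main result, Theorem 3.3, gives a condition that is both necessary and sufficient for convergence for all admissible triples, when $\lambda$ is bounded and $\alpha$ is nonincreasing. It shows that the last requirement in (3) can be deleted. It also shows that the second is not necessary: $\lambda$ may equal $1$ on arbitrarily long intervals. For given $L$ and $\gamma$, the second requirement can be replaced by $\limsup\lambda/\alpha<4\gamma/L^2$, and this constant is optimal.

Section 2 fixes the notation. Section 3 treats existence, sufficiency, necessity and the time discretization, in this order. Section 4 contains examples.

## 2 Preliminaries

In continuous time we always assume the following.

**(P)** The function $\lambda:[0,\infty)\to(0,\lambda^*]$ is Borel measurable. The function $\alpha:[0,\infty)\to(0,\infty)$ is bounded, right-continuous and of bounded variation on compact intervals.

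Let $\nu:=|d\alpha|$ be the variation measure of $\alpha$ on $(0,\infty)$. For smooth $\alpha$ it is $|\dot\alpha|\,dt$. For $c\ge0$ and $\kappa>0$ put
$$G_{c,\kappa}(s,t):=\int_s^t\big(c\lambda^2(r)-\kappa\alpha(r)\lambda(r)\big)dr,\qquad R_{c,\kappa}(t):=\int_{(0,t]}e^{G_{c,\kappa}(s,t)}d\nu(s),$$
$$\rho_{c,\kappa}(t):=\alpha(0)e^{G_{c,\kappa}(0,t)}+R_{c,\kappa}(t).$$

Let $U$ be the closed ball with centre $u^\dagger$ and radius $\|Fu^\dagger\|/\gamma$, and let $N:=\sup_U\|F\|$. For each $a>0$, the operator $S+aF$ is maximally monotone [4, Lemma 2.4] and $\gamma a$-strongly monotone. We write $M^\circ y$ for the element of least norm of $My$.

**Lemma 2.1** [4, Chapter II and Theorem 3.1] *Let $M$ be maximally monotone.*

*(i) Its graph is sequentially closed in the strong × weak and weak × strong topologies. Its pointwise extension to $L^2(0,T;H)$ is maximally monotone.*

*(ii) For $y_0\in\operatorname{Dom}M$ there is a unique Lipschitz curve $y:[0,\infty)\to\operatorname{Dom}M$ with $y(0)=y_0$ whose right derivative at every $\sigma$ is $-M^\circ y(\sigma)$.*

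If $M$ is $b$-strongly monotone, comparing $y$ with its time shifts gives
$$\|M^\circ y(\sigma)\|\le e^{-b\sigma}\|M^\circ y_0\|.\tag{4}$$
By (i) and (1), we also have
$$\{y_n\}\text{ bounded},\quad s_n\in Sy_n,\quad s_n\to0\quad\Longrightarrow\quad\limsup_n\,\langle Fu^\dagger,u^\dagger-y_n\rangle\le0.\tag{5}$$

## 3 The regularized forward-backward dynamics

### 3.1 Existence and uniqueness of global solutions

The following fact is known for continuous parameters [1, 2], and the usual proof applies under (P).

**Theorem 3.1** *For an admissible triple and $u_0\in H$, there is a unique locally absolutely continuous $u:[0,\infty)\to H$ satisfying (2) almost everywhere.*

*Proof* The right-hand side is measurable in $t$ and Lipschitz continuous in $u$, uniformly in $t$. At $u=u^\dagger$ its norm is at most $\lambda(t)\alpha(t)\|Fu^\dagger\|$. Hence the Cauchy–Lipschitz theorem [9, Proposition 6.2.1] applies. ∎

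### 3.2 Strong convergence of trajectories

In [1] the trajectory is compared with the zero of $S+\alpha(t)F$. We compare it with a moving point of the graph of this operator.

**Lemma 3.1** *Let $(A,B,F)$ be admissible, let $\lambda,\alpha>0$ be numbers, and let $z=J_{\lambda A}(u-\lambda(Bu+\alpha Fu))$ and $v\in(S+\alpha F)y$. Put*
$$d=z-u,\quad e=u-y,\quad\ell=L+\alpha K,\quad q=1+\lambda\ell,\quad p=\ell q+2\gamma\alpha.$$
*Then*
$$\langle d+\lambda v,e\rangle\le-\gamma\alpha\lambda\|e\|^2-\|d\|^2+\lambda\|d\|\big(p\|e\|+q\|v\|\big).\tag{6}$$

*Proof* The operator $E:=B+\alpha F$ is $\ell$-Lipschitz, and $y=J_{\lambda A}(y-\lambda Ey+\lambda v)$. Therefore
$$\|e+d\|=\|z-y\|\le q\|e\|+\lambda\|v\|.$$
Since $-d+\lambda(Ez-Eu)\in\lambda(S+\alpha F)z$, strong monotonicity gives
$$\langle d+\lambda v,e+d\rangle\le\lambda\ell\|d\|\|e+d\|-\gamma\alpha\lambda\|e+d\|^2.$$
On the right, use the preceding bound in the first term and $\|e+d\|^2\ge\|e\|^2-2\|e\|\|d\|$ in the second. On the left, use $\langle d+\lambda v,d\rangle\ge\|d\|^2-\lambda\|v\|\|d\|$. This yields (6). ∎

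The comparison point follows the unsplit flow. The estimate of its velocity adapts the argument of [8]; see also [3, Proposition 2.6].

**Lemma 3.2** *For an admissible triple there exist a locally Lipschitz curve $y:[0,\infty)\to U$ and a measurable function $v$ such that, almost everywhere,*
$$\dot y=-\lambda v,\qquad v\in(S+\alpha F)y,\qquad\|v\|\le N\rho_{0,\gamma}.$$

*Proof* Suppose first that $\alpha$ is a step function with finitely many jumps on bounded intervals. Start at $y(0)=u^\dagger$, and on each step apply Lemma 2.1(ii) to $S+\alpha F$ in the time $\sigma=\int_0^t\lambda$. Put $v=(S+\alpha F)^\circ y$. Monotonicity of $S$ gives
$$\frac12\frac d{dt}\|y-u^\dagger\|^2\le-\gamma\alpha\lambda\|y-u^\dagger\|^2+\alpha\lambda\langle Fu^\dagger,u^\dagger-y\rangle,\tag{7}$$
so $y$ stays in $U$. Initially $\|v\|\le N\alpha(0)$. Between jumps, $\|v\|$ decays according to (4). At a jump, it increases by at most $N$ times the size of the jump. Thus $\|v\|\le N\rho_{0,\gamma}$.

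In general, let $(y_n,v_n)$ correspond to $\alpha_n(t)=\alpha(\lfloor nt\rfloor/n)$, and fix $T$. We have $\alpha_n\to\alpha$ boundedly and almost everywhere. The jump of $\alpha_n$ at $j/n$ has size at most $\nu(((j-1)/n,j/n])$. Hence $\|v_n\|\le(1+o(1))N\rho_{0,\gamma}$ uniformly on $[0,T]$. Moreover,
$$\frac12\frac d{dt}\|y_n-y_m\|^2\le N\lambda|\alpha_n-\alpha_m|\,\|y_n-y_m\|.$$
So $y_n$ converges locally uniformly to a curve $y$. A subsequence of $v_n$ converges weakly to some $v$ in every $L^2(0,T;H)$. The equation $\dot y=-\lambda v$ passes to the limit, and so does the bound on $v$, by convexity. The inclusion follows from Lemma 2.1(i), applied to $v_n-\alpha_nFy_n\in Sy_n$. ∎

**Theorem 3.2** *Let $(A,B,F)$ be admissible, let (P) hold, and put $\bar\lambda:=\limsup_{t\to\infty}\lambda(t)$. Suppose that $\alpha(t)\to0$ and that $R_{c,\gamma}(t)\to0$ for some $c>L^2(1+L\bar\lambda)^2/4$. Then every trajectory of (2) converges strongly to $u^\dagger$.*

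*Proof* We omit the indices $c,\gamma$. For $s\le t$, the definitions give
$$e^{G(s,t)}R(s)\le R(t),\qquad e^{G(s,t)}\rho(s)\le\rho(t).\tag{8}$$
As $\alpha$ is not constant, $R(s)>0$ for some $s$. Thus $G(0,t)\to-\infty$. It follows that $\rho(t)\to0$ and $\int_0^\infty\alpha\lambda=\infty$.

Take $y,v$ from Lemma 3.2. Outside a null set, $\|v\|\le N\rho$, so $v-\alpha Fy\in Sy$ tends to zero. By (5) and (7), for each $\varepsilon>0$ the function $V=\|y-u^\dagger\|^2$ satisfies $\dot V\le-2\gamma\alpha\lambda(V-\varepsilon)$ for almost all large $t$. Hence $y(t)\to u^\dagger$.

Let $e=u-y$, so that $\dot e=d+\lambda v$ in the notation of Lemma 3.1. Choose $c'$ with $L^2(1+L\bar\lambda)^2/4<c'<c$. We have $\limsup p=L(1+L\bar\lambda)$, and $q$ is bounded. Maximizing the right-hand side of (6) over $\|d\|$, we find $C$ and $t_0$ such that, for almost all $t\ge t_0$,
$$\frac12\frac d{dt}\|e\|^2\le-\gamma\alpha\lambda\|e\|^2+\frac{\lambda^2}4\big(p\|e\|+q\|v\|\big)^2\le(c'\lambda^2-\gamma\alpha\lambda)\|e\|^2+C\lambda^2\rho^2.$$
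Gronwall's inequality and (8) now give
$$\begin{aligned}\|e(t)\|^2&\le e^{2G(t_0,t)}\|e(t_0)\|^2+2C\int_{t_0}^t\lambda^2(s)\,e^{-2(c-c')\int_s^t\lambda^2}\big(e^{G(s,t)}\rho(s)\big)^2ds\\&\le\Big(\frac{\|e(t_0)\|^2}{\rho^2(t_0)}+\frac C{c-c'}\Big)\rho^2(t).\end{aligned}$$
Therefore $u(t)-y(t)\to0$. ∎

**Corollary 3.1** *Let $(A,B,F)$ be admissible and let (P) hold. Suppose that $\alpha\to0$, that $\alpha$ has finite total variation, and that $\int_0^\infty\alpha\lambda=\infty$. If*
$$\limsup_{t\to\infty}\frac{\lambda(t)}{\alpha(t)}<\frac{4\gamma}{L^2}\qquad\text{or}\qquad\int_0^\infty\lambda^2<\infty,$$
*then every trajectory of (2) converges strongly to $u^\dagger$.*

*Proof* In the first case $\bar\lambda=0$, and we choose $c>L^2/4$ with $c\limsup\lambda/\alpha<\gamma$. In the second case we choose any $c$ allowed in Theorem 3.2. Either way, $G_{c,\gamma}(s,t)$ is bounded above for $s\le t$ and tends to $-\infty$ for each fixed $s$. Dominated convergence gives $R_{c,\gamma}(t)\to0$. ∎

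**Remark 3.1** A positive decreasing function has finite total variation. Thus Corollary 3.1 contains [1, Theorem 3.2], without the last condition in (3).

### 3.3 A necessary and sufficient condition

We now state the main result.

**Theorem 3.3** *Let (P) hold and let $\alpha$ be nonincreasing. The following are equivalent.*

*(i) For every real Hilbert space, every admissible triple and every $u_0$, the trajectory of (2) converges strongly to $u^\dagger$.*

*(ii) The same holds for all admissible triples in $\mathbb R^3$ with $A$ and $B$ linear and monotone.*

*(iii) $\alpha(t)\to0$, and $R_{c,\kappa}(t)\to0$ for all $c,\kappa>0$.*

To prove necessity we use a rotating mode that is amplified at a rate of order $\lambda^2$ and damped at a rate of order $\alpha\lambda$. Changes of $\alpha$ excite this mode, but excitations at different times may cancel. We remove the cancellation by varying a nonlinear term in $F$ and applying the uniform boundedness principle, a classical device in stability and summability theory. The next lemma turns the resulting bound into (iii).

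**Lemma 3.3** *Let $a:[0,\infty)\to(0,\infty)$ be nonincreasing and right-continuous with limit $0$, and put $\mu:=-da$. Let $0<\theta\le1/(10a(0))$ and $f:=a/(1+i\theta a)$. Let $\eta:[0,\infty)\to\mathbb C$ be measurable, with*
$$0<\eta_-\le|\eta|\le\eta_+,\qquad0\le\arg\eta\le2.$$
*Put $\delta:=1/(10\eta_+)$, $I_j:=((j-1)\delta,j\delta]$ and $Y(T,\sigma):=\exp\int_\sigma^T\eta$. Let $w$ solve $w'=\eta(w-f)$, $w(0)=0$.*

*Suppose that $Y(T,0)\to0$ as $T\to\infty$, and that a Borel measure $\xi$ and a constant $c_0>0$ satisfy*
$$\min\{\xi(I_{j+1}),\xi(I_{j+3})\}\ge c_0\,\mu(I_j)\quad\forall j\ge1,\tag{9}$$
$$\sup_{T>0}\int_{(0,T]}|Y(T,\sigma)w(\sigma)|\,d\xi(\sigma)<\infty.\tag{10}$$
*Then $\int_{(0,T]}|Y(T,\sigma)|^{1/4}d\mu(\sigma)\to0$ as $T\to\infty$.*

*Proof* On an interval of length $\delta$, both $\log|Y(T,\cdot)|$ and $\arg Y(T,\cdot)$ vary by at most $1/10$. Since also $\mu(I_j)\to0$, it suffices to consider $T=n\delta$ with $n\ge7$. Constants implied by $\lesssim$ are independent of $n$ and $j$. Put
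$$a_j=a(j\delta),\qquad\mu_j=\mu(I_j)=a_{j-1}-a_j,\qquad W_j=|Y(T,j\delta)|,$$
$$b_j=a_j+|w(j\delta)|,\qquad P_j=\sum_{l=1}^j\mu_lW_l,\qquad P_0=0.$$
The equation for $w$ and the monotonicity of $a$ give $b_{j+1}\lesssim b_j$.

We shall use twice the following fact: if the argument of a complex function lies in an interval of length $\phi<\pi$, the modulus of its integral is at least $\cos(\phi/2)$ times the integral of its modulus.

*Step 1.* Let $\zeta_j$ be the minimum of $|w|$ on $\overline{I_j}$. Choose minimizers $r\in\overline{I_{j+1}}$ and $r'\in\overline{I_{j+3}}$. Then $\delta\le r'-r\le3\delta$ and
$$Y(r',r)w(r)-w(r')=\int_r^{r'}Y(r',\sigma)\eta(\sigma)f(\sigma)\,d\sigma.$$
The integrand has modulus $\gtrsim a(r')$. Its argument lies in an interval of length $0.3+2+0.1<\pi$. Hence $a(r')\lesssim\zeta_{j+1}+\zeta_{j+3}$. Solving the equation from $r'$ to $(j+3)\delta$, we get
$$b_{j+3}\lesssim|w(r')|+a(r')\lesssim\zeta_{j+1}+\zeta_{j+3}.$$
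By (9) and (10),
$$\sum_{j=1}^{n-3}\mu_jW_jb_{j+3}\lesssim\sum_{l=1}^n\xi(I_l)W_l\zeta_l\lesssim1.\tag{11}$$
As $a$ is nonincreasing, this implies
$$a_{j+3}P_j\lesssim1\qquad(0\le j\le n-3).\tag{12}$$

*Step 2.* We claim that
$$a_{j-1}P_j\lesssim1\qquad(1\le j\le n).\tag{13}$$
First let $j\le n-6$. If $a_{j+3}\ge a_{j-1}/2$, the claim follows from (12). Otherwise $\mu_l\ge a_{j-1}/8$ for some $l\in\{j,\dots,j+3\}$, and (11) yields
$$W_{j+6}b_{j+6}\lesssim W_lb_{l+3}\lesssim1/a_{j-1}.\tag{14}$$
The function $D(\sigma):=Y(T,\sigma)(w(\sigma)-f(\sigma))$ satisfies
$$dD=-Y(T,\sigma)\,df=\frac{Y(T,\sigma)}{(1+i\theta a(\sigma))(1+i\theta a(\sigma-))}\,d\mu.\tag{15}$$
Put $j'=\max\{j-4,0\}$. Since $W_0\lesssim1$, (12) and (15) give
$$|D(j'\delta)|\lesssim1+P_{j'}\lesssim1/a_{j-1}.$$
By (14), the same bound holds for $|D((j+6)\delta)|$. The interval $(j'\delta,(j+6)\delta]$ has length at most $10\delta$, so on it the argument of the density in (15) varies by at most $1.2$. Consequently,
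$$P_{j+6}-P_{j'}\lesssim|D((j+6)\delta)-D(j'\delta)|\lesssim1/a_{j-1}.$$
This proves (13) for $j\le n-6$. For the last six indices $W_j\lesssim1$, and hence $P_j\lesssim P_{n-6}+1\lesssim1/a_{j-1}$.

*Step 3.* By (13), the indices with $2^{-l-1}a_0<a_{j-1}\le2^{-l}a_0$ contribute $\lesssim2^{-l}$ to the sum $\sum_{j\le n}a_{j-1}^2\mu_jW_j$. This sum is therefore bounded uniformly in $n$. For fixed $J$, Hölder's inequality gives
$$\sum_{J<j\le n}\mu_jW_j^{1/4}\le\Big(\sum_{j\le n}a_{j-1}^2\mu_jW_j\Big)^{1/4}\Big(\sum_{j>J}\mu_ja_{j-1}^{-2/3}\Big)^{3/4}\lesssim\Big(\int_0^{a_J}s^{-2/3}ds\Big)^{3/4}\lesssim a_J^{1/4},$$
with a constant independent of $J$. Each term with $j\le J$ tends to zero as $n\to\infty$, because $Y(T,0)\to0$. Letting $n\to\infty$ and then $J\to\infty$ completes the proof. ∎

*Proof of Theorem 3.3* Theorem 3.2 gives (iii) ⇒ (i), and (i) ⇒ (ii) is trivial. Assume (ii) and fix $c,\kappa>0$.

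*The operators.* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. For $\beta,\omega,\theta>0$ and a Lipschitz function $g:\mathbb R\to\mathbb C$, define
$$\begin{gathered}A(x,w)=(0,iw),\qquad B(x,w)=(\beta x,-i(1+\omega)w),\\F_g(x,w)=\big(\beta(x-1),\ \omega\theta w+i\omega g(x)\big).\end{gathered}\tag{16}$$
The operators $A,B$ are linear and monotone, and $\Omega=\{0\}$. If $\operatorname{Lip}(g)^2\le\beta\theta/\omega$, then $F_g$ is strongly monotone and the triple is admissible. System (2) reads
$$\dot x=-\beta\lambda m,\qquad\dot w=\lambda\eta\,\big(w-f\,g(x)\big),\tag{17}$$
where
$$m=(1+\alpha)x-\alpha,\qquad\eta=\frac{i\omega(1+i\theta\alpha)}{1+i\lambda},\qquad f=\frac\alpha{1+i\theta\alpha}.\tag{18}$$
Take $\beta=1$ and $\omega=4c(1+\lambda^{*2})$. Choose $\theta$ with $\theta\alpha(0)\le1/10$ and $\omega\theta\le4\kappa$. Then $\omega/\sqrt{1+\lambda^{*2}}\le|\eta|\le2\omega$, $0\le\arg\eta\le2$, and
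$$\lambda\operatorname{Re}\eta=\frac{\omega\lambda(\lambda-\theta\alpha)}{1+\lambda^2}\ge4(c\lambda^2-\kappa\alpha\lambda).\tag{19}$$

*The first coordinate.* Fix $x(0)=x_0$ with $\alpha(0)/(1+\alpha(0))<x_0<1$. The function $x$ does not depend on $g$ and stays in $(0,1)$. We have $m(0)>0$ and
$$dm=-\lambda(1+\alpha)m\,dt+(1-x)\,d\nu.$$
Hence $m>0$, $x$ is strictly decreasing, and
$$m(t)\ge(1-x_0)\int_{(0,t]}e^{-(1+\alpha(0))\int_s^t\lambda}\,d\nu(s).\tag{20}$$
By (ii), $x(t)\to0$. Since $m>0$, we have $\alpha<(1+\alpha(0))x$, so $\alpha(t)\to0$. Since $\dot x\ge-(1+\alpha(0))\lambda x$, we also have $\int_0^\infty\lambda=\infty$.

We can therefore use $\sigma=\int_0^t\lambda\in[0,\infty)$ as the time variable, and we do so from now on. Let $a$ denote $\alpha$ as a function of $\sigma$. We use the notation of Lemma 3.3, with $\eta_+=2\omega$ and $d\xi=m\,d\sigma$. Inequality (20) gives (9). Applying (ii) with $g=0$ and initial point $(x_0,1)$ gives $Y(T,0)\to0$.

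*Verification of (10).* For a bounded Borel function $\varphi:\mathbb R\to\mathbb C$, put $g(x)=\int_0^x\varphi$. Let $w_g$ be the second coordinate of the solution of (17) starting at $(x_0,0)$. Then
$$w_g(T)=-\int_0^TY(T,\sigma)\eta(\sigma)f(\sigma)g(x(\sigma))\,d\sigma$$
is a bounded linear functional of $\varphi$ for the supremum norm. By (ii), it tends to zero as $T\to\infty$ when $\|\varphi\|_\infty$ is small, and by linearity it does so for every $\varphi$. It is also continuous in $T$. The uniform boundedness principle provides $C$ such that
$$|w_g(T)|\le C\|\varphi\|_\infty\quad\text{for all }T\text{ and }\varphi.$$

Fix $T$, and put $Z(\sigma)=Y(T,\sigma)w(\sigma)$, with $w$ as in Lemma 3.3. Then $Z(0)=0$ and $Z'=-Y(T,\cdot)\eta f$. As $x$ is continuous and strictly decreasing, we may define
$$\varphi(x(\sigma))=\overline{Z(\sigma)}/|Z(\sigma)|\quad\text{if }0<\sigma<T\text{ and }Z(\sigma)\ne0,$$
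and $\varphi=0$ at all other points. Then $g(x(T))=0$, and integration by parts gives
$$C\ge|w_g(T)|=\Big|\int_0^TZ'(\sigma)g(x(\sigma))\,d\sigma\Big|=\int_0^T|Z(\sigma)|\,m(\sigma)\,d\sigma.$$
This is (10).

Finally, (19) gives $e^{G_{c,\kappa}(s,t)}\le|Y(\sigma(t),\sigma(s))|^{1/4}$. Lemma 3.3 now shows that $R_{c,\kappa}(t)\to0$. ∎

### 3.4 Time discretization of the dynamical system

Consider the relaxed method of [1, Section 3.3]:
$$z^k=J_{\lambda_kA}\big(u^k-\lambda_k(Bu^k+\alpha_kFu^k)\big),\qquad u^{k+1}=(1-h_k)u^k+h_kz^k.\tag{21}$$
For $c,\kappa>0$ put
$$\tau_k=h_k\lambda_k,\qquad\chi_k=\tau_k(c\lambda_k-\kappa\alpha_k),\qquad R^n_{c,\kappa}=\sum_{j=1}^n(\alpha_{j-1}-\alpha_j)\exp\Big(\sum_{k=j}^{n-1}\chi_k\Big).$$

**Theorem 3.4** *Let $\{\alpha_k\}$ be positive and nonincreasing, let $0<\lambda_k\to0$, and let $0<h_k\le\bar h<2$.*

*(a) Let $(A,B,F)$ be admissible. Suppose that $\alpha_k\to0$ and that $R^n_{c,\kappa}\to0$ for some $c>L^2/(2(2-\bar h))$ and $\kappa\in(0,\gamma)$. Then $u^k\to u^\dagger$ strongly for every $u^0$.*

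*(b) The iterates converge strongly to $u^\dagger$ for every real Hilbert space, every admissible triple and every $u^0$ if and only if $\alpha_k\to0$ and $R^n_{c,\kappa}\to0$ for all $c,\kappa>0$.*

*Proof* (a) Put $\rho_n=\alpha_0\exp(\sum_{k<n}\chi_k)+R^n_{c,\kappa}$, so that
$$\rho_{k+1}=e^{\chi_k}\rho_k+\alpha_k-\alpha_{k+1}.$$
Some difference $\alpha_{j-1}-\alpha_j$ is positive, so $\sum_{k<n}\chi_k\to-\infty$. Hence $\rho_n\to0$ and $\sum\alpha_k\tau_k=\infty$.

Let $M_k=S+\alpha_kF$, and define
$$y^0=u^\dagger,\qquad y^{k+1}=J_{\tau_kM_k}y^k,\qquad v^k=(y^k-y^{k+1})/\tau_k\in M_ky^{k+1}.$$
Strong monotonicity gives $(1+\gamma\alpha_k\tau_k)\|y^{k+1}-u^\dagger\|\le\|y^k-u^\dagger\|+\alpha_k\tau_k\|Fu^\dagger\|$. Thus $y^k\in U$ for all $k$.

Put $\bar v^0=\alpha_0Fu^\dagger$ and $\bar v^{k+1}=v^k-(\alpha_k-\alpha_{k+1})Fy^{k+1}$. Then $\bar v^k\in M_ky^k$, and strong monotonicity gives
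$$\|v^k\|\le\frac{\|\bar v^k\|}{1+\gamma\alpha_k\tau_k},\qquad\|\bar v^{k+1}\|\le\|v^k\|+N(\alpha_k-\alpha_{k+1}).$$
For large $k$ we have $(1+\gamma\alpha_k\tau_k)^{-1}\le e^{\chi_k}$, so $\|v^k\|=O(\rho_k)$ by induction. Moreover,
$$(1+2\gamma\alpha_k\tau_k)\|y^{k+1}-u^\dagger\|^2\le\|y^k-u^\dagger\|^2+2\alpha_k\tau_k\langle Fu^\dagger,u^\dagger-y^{k+1}\rangle.$$
Together with (5) and $\sum\alpha_k\tau_k=\infty$, this gives $y^k\to u^\dagger$.

Now let $e_k=u^k-y^k$, $d_k=z^k-u^k$ and $\tilde e_k=u^k-y^{k+1}=e_k+\tau_kv^k$. Expand $e_{k+1}=e_k+h_k(d_k+\lambda_kv^k)$, apply (6) at $(y^{k+1},v^k)$, and maximize over $\|d_k\|$. We obtain
$$\begin{aligned}\|e_{k+1}\|^2&=\|e_k\|^2+2h_k\langle d_k+\lambda_kv^k,\tilde e_k\rangle+h_k^2\|d_k\|^2-\tau_k^2\|v^k\|^2\\&\le\|e_k\|^2-2\gamma\alpha_k\tau_k\|\tilde e_k\|^2+\frac{\tau_k\lambda_k}{2-\bar h}\big(p_k\|\tilde e_k\|+q_k\|v^k\|\big)^2,\end{aligned}$$
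where $p_k\to L$ and $q_k\to1$. Choose $c'$ strictly between $L^2/(2(2-\bar h))$ and $c$. Since $\|\tilde e_k-e_k\|=\tau_k\|v^k\|$ and $\kappa<\gamma$, Young's inequality gives a constant $C$ such that, for large $k$,
$$\|e_{k+1}\|^2\le\big(1+2\chi_k-2(c-c')\tau_k\lambda_k\big)\|e_k\|^2+C\tau_k\lambda_k\rho_k^2,$$
and the coefficient of $\|e_k\|^2$ is positive. Note that $(1+2\chi_k)\rho_k^2\le\rho_{k+1}^2$. Induction therefore gives $\|e_k\|^2\le C'\rho_k^2$ for a sufficiently large $C'\ge C/(2(c-c'))$. This proves (a).

(b) Sufficiency follows from (a). For necessity, fix $c,\kappa>0$ and use (16) with
$$\omega=16c,\qquad\theta\alpha_0\le\tfrac1{10},\qquad\omega\theta\le2\kappa,\qquad\beta(1+\alpha_0)\sup_k\tau_k\le\tfrac12.$$
With $m_k,\eta_k,f_k$ defined as in (18), the iteration is
$$x_{k+1}=x_k-\beta\tau_km_k,\qquad w_{k+1}=w_k+\tau_k\eta_k\big(w_k-f_kg(x_k)\big).$$
By the choice of $\beta$, and since $\operatorname{Im}\eta_k>0$, each step is a bijection of $\mathbb R\times\mathbb C$. Thus convergence from every starting point persists if we discard finitely many indices and renumber the rest.

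Start with $\alpha_0/(1+\alpha_0)<x_0<1$. The identity
$$m_{k+1}=\big(1-\beta\tau_k(1+\alpha_k)\big)m_k+(\alpha_k-\alpha_{k+1})(1-x_{k+1})$$
shows inductively that $m_k>0$ and $0<x_{k+1}<x_k$. With $\sigma_k=\sum_{l<k}\tau_l$, it also gives
$$m_k\ge(1-x_0)\sum_{j=1}^k(\alpha_{j-1}-\alpha_j)\,e^{-2\beta(1+\alpha_0)(\sigma_k-\sigma_j)}.\tag{22}$$
As in continuous time, $x_k\to0$ forces $\alpha_k\to0$ and $\sigma_k\to\infty$.

On $[\sigma_k,\sigma_{k+1})$ put $a=\alpha_k$ and $\eta=\tau_k^{-1}\operatorname{Log}(1+\tau_k\eta_k)$. These values of $\eta$ tend to $i\omega$. After discarding finitely many indices, we may assume that
$$\omega/2\le|\eta|\le2\omega,\qquad0\le\arg\eta\le2,\qquad\lambda_k\le1,\qquad\tau_k\le\delta/2,$$
where $\delta=1/(20\omega)$. Then
$$\log|1+\tau_k\eta_k|\ge\tfrac12\log\big(1+\omega\tau_k\lambda_k-2\omega\theta\alpha_k\tau_k\big)\ge\tfrac\omega4\tau_k\lambda_k-2\omega\theta\alpha_k\tau_k\ge4\chi_k.\tag{23}$$

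We check the hypotheses of Lemma 3.3. Taking $g=0$ gives $Y(T,0)\to0$. Let $\xi$ have mass $x_k-x_{k+1}=\beta\tau_km_k$ at $\sigma_{k+1}$. For each $j$, the numbers $\tau_k$ with $\sigma_{k+1}\in I_j$ sum to at least $\delta/2$. Hence (22) gives (9).

For (10), fix $n$ and put $Z_k=Y(\sigma_n,\sigma_k)w(\sigma_k)$. The values $w(\sigma_k)$ are the iterates for $g\equiv1$ and $w_0=0$. Thus, for $w_0=0$ and any $g$ with $g(x_n)=0$,
$$w_n=\sum_{k<n}(Z_{k+1}-Z_k)g(x_k)=\sum_{k<n}Z_{k+1}\big(g(x_k)-g(x_{k+1})\big).$$
The uniform boundedness principle again gives $|w_n|\le C\|\varphi\|_\infty$ for $g(x)=\int_0^x\varphi$. Choose $\varphi=\overline{Z_{k+1}}/|Z_{k+1}|$ on $(x_{k+1},x_k)$ when $k<n$ and $Z_{k+1}\ne0$, and $\varphi=0$ elsewhere. This bounds the integral in (10) for $T=\sigma_n$. Since the steps are bounded, (10) follows for all $T$.

Lemma 3.3 and (23) give $R^n_{c,\kappa}\to0$ for the renumbered parameters. Each discarded summand is at most a constant times $|Y(\sigma_n,0)|^{1/4}$, so it also tends to zero. ∎

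## 4 Examples

**Example 4.1** The constant $4\gamma/L^2$ in Corollary 3.1 is optimal. On $H=\mathbb C$ take $Au=\frac{iL}2u$, $Bu=-iLu$ and $Fu=\gamma u$. Then $u^\dagger=0$, and (2) gives
$$\frac d{dt}|u|=\frac{\lambda\,(L^2\lambda/4-\gamma\alpha)}{1+L^2\lambda^2/4}\,|u|.$$
No nonzero trajectory tends to $0$ if $\lambda/\alpha\ge4\gamma/L^2$ for all large $t$, or if $\int_0^\infty\alpha\lambda<\infty$.

In particular, let $\lambda(t)=a(1+t)^{-p}$ and $\alpha(t)=b(1+t)^{-q}$, with $a,b,q>0$ and $p\ge0$. By this example and Corollary 3.1, all trajectories converge to $u^\dagger$ for all admissible triples with constants $L,\gamma$ if and only if $p+q\le1$ and
$$q<p,\qquad\text{or}\qquad q=p\ \text{ and }\ a/b<4\gamma/L^2.$$
Conditions (3) cover only $q<p$ with $p+q<1$.

**Example 4.2** Let $\alpha(t)=(1+t)^{-1/4}$ and $E=\bigcup_{n\ge1}[2^n,2^n+T_n]$, where $0\le T_n\le2^{n-1}$. Put $\lambda=1$ on $E$ and $\lambda(t)=(1+t)^{-1/2}$ elsewhere. We show that the conditions of Theorem 3.3 hold if and only if $T_n=o(n)$.

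Restricting the integral to $s\in(2^n-1,2^n]$ gives
$$R_{c,1}(2^n+T_n)\ge\tfrac14(1+2^n)^{-5/4}e^{(c-1)T_n-1}.$$
If the left-hand side tends to zero for every $c$, then $T_n=o(n)$.

Conversely, let $T_n=o(n)$ and put $\Lambda(s,t)=\int_s^t(1+r)^{-3/4}dr$. Among the intervals of $E$ that meet $[s,t]$, at most two have $2^{n-1}<s$, and their total length is $o(\log s)$. For every other such interval, $[2^{n-1},2^n]\subset[s,t]$, and $T_n=o(\Lambda(2^{n-1},2^n))$. Also $\lambda^2(r)\le\mathbf 1_E(r)+(1+r)^{-1}$ and $\alpha(r)\lambda(r)\ge(1+r)^{-3/4}$. Hence, for each $c,\kappa>0$, there is $C$ with
$$G_{c,\kappa}(s,t)\le C+\tfrac18\log(1+s)-\tfrac\kappa2\Lambda(s,t).$$
Since $\int(1+s)^{1/8}d\nu(s)<\infty$, dominated convergence gives $R_{c,\kappa}(t)\to0$.

For $T_n=\sqrt n$, convergence thus holds for every admissible triple, although $\lambda\not\to0$ and $\limsup\lambda/\alpha=\infty$. For $T_n=n$ it fails for some triple, although $\int_0^t\lambda^2=O(\log^2t)$ while $\int_0^t\alpha\lambda$ grows at least like $t^{1/4}$. So the criterion cannot be replaced by the averaged condition $\int_0^t\lambda^2=o(\int_0^t\alpha\lambda)$.

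## 5 Conclusion

For bounded step sizes and nonincreasing regularization parameters, we characterized the schedules for which the regularized forward-backward dynamics converge strongly to $u^\dagger$ for all admissible triples. The sufficiency part needs only local bounded variation of $\alpha$ in place of monotonicity, and it yields the optimal ratio bound $4\gamma/L^2$. The analogous characterization holds for the discrete method when $\lambda_k\to0$ and $\sup_kh_k<2$. We make no claim of necessity for nonmonotone $\alpha$, and unbounded step sizes are not treated.
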